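# On the Threads and Topologies that Make RMW-Free Release/Acquire Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrado and Pavlogiannis recently showed that state reachability for finite-state programs under Release/Acquire is undecidable even without Read-Modify-Write (RMW) operations. Their programs have twelve threads, wired together in a particular way. We ask how much of this wiring is needed.

We prove that RMW-free reachability is decidable for three threads, with any number of locations and no bound on executions, and undecidable for four. More generally, if an undirected graph prescribes which threads may read from each other, then RMW-free reachability is decidable exactly when the graph has no cycle of length at least four. It is also decidable, for any number of threads, when each location has one writer, has one reader, or is accessed by at most two threads. Every other access pattern makes it undecidable. With RMWs, two threads already give undecidability.

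## 1 Introduction

Release/Acquire is the fragment of the C/C++ memory model in which a thread that reads a value also learns everything its writer knew. Threads agree on the order of the writes to each location, but need not agree on a global interleaving. The basic verification problem for the model is *state reachability*: given finitely many finite-state threads, can they all reach a final state?

Abdulla et al. [1] proved this problem undecidable using four threads with RMWs. The case of plain reads and writes stayed open until Conrado and Pavlogiannis [4] proved it undecidable as well. They build a perfect channel whose acknowledgments travel through the modification order, and combine four such channels in a program with twelve threads.

The known positive results change the memory model [11, 12], exclude write/write races [11], or inspect only some executions, by bounding view switches [1], context switches [4] or treewidth [5]. None of them covers all programs with even two threads. This leaves a natural question: *which arrangements of threads can exploit the modification order to compute?*

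**Our contributions.** We first determine the number of threads.

**Theorem 1.** *State reachability for RMW-free programs under Release/Acquire is decidable for at most three threads. It is undecidable for four threads, even with four locations.*

The threshold depends on the absence of RMWs: with them, two threads suffice for undecidability (Proposition 3.6).

Theorem 1 extends to a classification of communication topologies. The *communication graph* of a program joins two threads if one has an instruction that reads, on some location, a value that the other can write there.

**Theorem 2.** *State reachability under Release/Acquire is decidable for RMW-free programs whose undirected communication graph has no cycle of length at least four. For every graph $T$ that has such a cycle, it is undecidable for RMW-free programs whose communication graph is contained in $T$.*

The decidable case includes all trees, and so any number of clients talking to a server. Any thread may write to any location, so threads that are far apart in the graph may still race.

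One can instead leave the graph unrestricted and constrain the individual locations. An *access pattern* is a pair $(\mathsf W,\mathsf R)$ of finite sets. A location *fits* it if the threads accessing the location can be mapped injectively into $\mathsf W\cup\mathsf R$, with writers going to $\mathsf W$ and readers to $\mathsf R$. The pattern is *narrow* if $|\mathsf W|\le1$, or $|\mathsf R|\le1$, or $|\mathsf W\cup\mathsf R|\le2$.

**Theorem 3.** *State reachability under Release/Acquire is decidable for RMW-free programs in which each location fits some narrow pattern. For every pattern that is not narrow, it is undecidable for RMW-free programs all of whose locations fit that pattern.*

The undecidability results (Section 3) come from folding the channel of [4] so that the same four threads run it in both directions. Our main contribution is decidability (Section 4). We cut an execution into a past and a future, and summarize what the future demands of the past by a directed graph. Acyclic summaries turn out to be well-quasi-ordered, which gives a computable bound on the size of a smallest witness. We then show that three threads cannot create a cycle in a summary.

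## 2 Preliminaries

We use the setting of [4].

**General notation.** For binary relations $B$ and $C$, we write $B^+$ for the transitive closure, $B^{-1}$ for the inverse, and $B;C$ for the composition. Cycles of undirected graphs are simple.

### 2.1 Concurrent Programs

**Programs.** Fix finite sets of threads, locations and values. A *label* of thread $t$ is a read $\mathsf r(t,x,v)$, a write $\mathsf w(t,x,v)$, or an RMW $\mathsf{rmw}(t,x,v,v')$, which reads $v$ and writes $v'$. We omit $t$ when it is clear. A *program* gives each thread a nondeterministic finite automaton over its labels. We allow several final states; this makes no difference to our results.

**Topologies.** A read label and a write label *match* if they have the same location and value. In the communication graph of an RMW-free program, two distinct threads are adjacent if a label in the automaton of one matches a label in the automaton of the other. The program *has topology* $T$ if its threads are the vertices of $T$ and its communication graph is a subgraph of $T$.

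### 2.2 Release/Acquire Semantics

**Execution graphs.** An execution graph $G=\langle E,\mathsf{po},\mathsf{rf},\mathsf{mo}\rangle$ consists of a finite set $E$ of labeled events and three relations. The program order $\mathsf{po}$ totally orders the events of each thread. The relation $\mathsf{rf}$ gives each reading event exactly one incoming edge, from another event that writes the value read to the same location. The modification order $\mathsf{mo}$ totally orders the writing events of each location.

Let $\mathsf{hb}=(\mathsf{po}\cup\mathsf{rf})^+$. We write $a\prec b$ for $(a,b)\in\mathsf{hb}$, and $a\preceq b$ if $a\prec b$ or $a=b$. The graph is *consistent* if the following relations are irreflexive:

- $\mathsf{hb}$;
- $\mathsf{mo};\mathsf{hb}$ (write coherence);
- $\mathsf{mo};\mathsf{hb};\mathsf{rf}^{-1}$ (read coherence);
- $\mathsf{mo};\mathsf{mo};\mathsf{rf}^{-1}$ (atomicity).

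**Reachability.** A *witness* for a program is a consistent graph in which the labels of each thread, in program order, form a word accepted by its automaton. State reachability asks whether a witness exists.

The *source* $\mathrm{src}(a)$ of a plain read $a$ is the event it reads from. A writing event is its own source.

**Lemma 2.1.** *If $\mathsf{hb}$ is irreflexive and atomicity holds, then $G$ is consistent iff, for all events $a,b$ on the same location,*
$$a\prec b\ \Longrightarrow\ \mathrm{src}(a)\le_{\mathsf{mo}}\mathrm{src}(b).\tag{Coh}$$
*For RMW-free graphs the atomicity axiom is omitted: it is imposed only on $\mathsf{rf}$-edges that enter an RMW.*

*Proof.* If $a\prec b$, then $\mathrm{src}(a)\prec b$. So (Coh) follows from write coherence when $b$ is a writing event, and from read coherence otherwise. Conversely, (Coh) with $a$ a writing event gives write coherence, and read coherence for plain reads. Read coherence for RMWs follows from write coherence and atomicity. ∎

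**Views.** In a consistent graph, number the writes on $x$ as $1,2,\dots$ along $\mathsf{mo}$. The *view* $V_x(e)$ of an event $e$ is the largest number of a write $w\preceq e$ on $x$, or $0$ if there is none. Views do not decrease along $\mathsf{hb}$. By (Coh), if $e$ accesses $x$, then $V_x(e)$ is the number of $\mathrm{src}(e)$.

**Initial values.** As in [4], locations have no initial values. This does not limit the decidability results. A read may return the initial value of $x$ exactly when no program write on $x$ happens before it. A thread can track this condition if every written value carries the set of locations written in its causal past. Such reads then become local steps.

## 3 Undecidability with Four Threads

In this section we prove the negative parts of Theorems 1–3. We give an overview (Section 3.1), the reduction (Section 3.2), its soundness (Section 3.3) and its completeness (Section 3.4). Section 3.5 derives the variants.

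**Feedback transducers.** Let $M$ be a nondeterministic letter-to-letter transducer with initial state $q_0$ and final state $q_f\ne q_0$. Its alphabet contains letters $\vdash$ and $\square$, and it never outputs $\vdash$. For $n\ge1$, an *accepting $n$-run* is a path
$$q_0\xrightarrow{c_1/c_{n+1}}q_1\xrightarrow{c_2/c_{n+2}}\cdots\xrightarrow{c_k/c_{n+k}}q_f\qquad\text{with}\qquad c_1\cdots c_n={\vdash}\,\square^{\,n-1}.$$
Thus $M$ reads its own output with a delay of $n$ letters.

It is undecidable whether $M$ has an accepting $n$-run for some $n$. Indeed, given a Turing machine, regard $c_1c_2\cdots$ as a sequence of blocks of length $n$, each beginning with a separator. A transducer can turn the first block into the initial configuration, and each later block into its successor, by guessing head moves one cell ahead. It gets stuck if the head leaves the block, and accepts when it reads a halting state.

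### 3.1 Proof Overview

The channel of [4] has two senders and two receivers. The senders take turns sending messages, each on its own location, and the receivers take turns receiving them. Before receiving message $j$, a receiver writes an *acknowledgment* to the location of that message. This forces the acknowledgment to be $\mathsf{mo}$-before the message.

The other receiver then receives its next message, and afterwards reads that acknowledgment. It can do so only if it does not yet know of message $j$. Since message $j+3$ happens after message $j$, it cannot have skipped ahead.

We make two changes. Each pair of threads serves as the receivers of one channel and the senders of another. Moreover, the acknowledgments provide all the synchronization that a pair needs in both roles. Two pairs then form a perfect loop, in which one pair runs $M$ and the other echoes what it receives.

### 3.2 Formal Reduction

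The threads form two pairs $A=\{A_0,A_1\}$ and $B=\{B_0,B_1\}$. Throughout, $X$ denotes one pair and $Y$ the other. The locations are $x^A_0,x^A_1,x^B_0,x^B_1$. Subscripts of threads and locations are taken modulo 2.

Pair $X$ executes *steps* $j=1,2,\dots$, where step $j$ belongs to thread $X_j$. A step has a *mode* $m\in\{0,1\}$ and consists of the following events, in order.

| Event | Operation | Present |
|---|---|---|
| $\mathrm{ack}^X_j$ | $\mathsf w(x^Y_j,\langle j \bmod 6,\ m\rangle)$ | always |
| $\mathrm{rcv}^X_j$ | $\mathsf r(x^Y_j,c)$ | if $m=1$ |
| $\mathrm{chk}^X_j$ | $\mathsf r(x^Y_{j-1},\langle (j-1)\bmod 6,\ m'\rangle)$ | if $j>1$ |
| $\mathrm{snd}^X_j$ | $\mathsf w(x^X_j,c')$ | always |

Here $c,c'$ are letters of $M$, which are distinct from the acknowledgment values. The threads choose $m,m',c,c'$ as follows.

- $A_1$ begins with a nondeterministic number $n\ge1$ of steps of mode 0, sending $\vdash,\square,\dots,\square$. All its later steps have mode 1, and each follows a transition $c/c'$ of $M$, starting from $q_0$. It accepts any $m'$.
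- $A_0$ chooses $m$ freely and requires $m'=m$. It accepts any $c$ and sends $\square$.
- $B_0$ and $B_1$ use $m=m'=1$ and $c'=c$.

The first receive of $A_1$ and the first receive of $B_1$ require $c={\vdash}$. Thread $A_1$ may stop after a complete step that brings $M$ to $q_f$. The other threads may stop after any complete step. All four threads are finite-state, and the program has the topology of the cycle $A_0 - A_1 - B_1 - B_0 - A_0$.

### 3.3 Soundness

**Lemma 3.1.** *If the program has a witness, then $M$ has an accepting $n$-run for some $n$.*

Fix a witness. We first identify the sources of the checks.

**Lemma 3.2.** *In each pair, every event $\mathrm{chk}_j$ reads from $\mathrm{ack}_{j-1}$.*

*Proof.* By its value, $\mathrm{chk}_j$ reads from some $\mathrm{ack}_{g(j)}$ of the same pair, with $g(j)\equiv j-1\pmod 6$. By (Coh), $g(j+2)\ge g(j)$, and hence $g(j+2)\ge g(j)+2$. Since $g(2)\ge1$ and $g(3)\ge2$, we get $g(j)\ge j-1$ for all $j$.

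Suppose that $i=g(j)\ne j-1$. Then $i\ge j+5$, so $g(i-2)\ge j+2$. This gives the $\mathsf{hb}$-cycle
$$\mathrm{chk}_j\xrightarrow{\mathsf{po}}\mathrm{ack}_{g(i-2)}\xrightarrow{\mathsf{rf}}\mathrm{chk}_{i-2}\xrightarrow{\mathsf{po}}\mathrm{ack}_i\xrightarrow{\mathsf{rf}}\mathrm{chk}_j,$$
a contradiction. ∎

It follows that the steps of each pair form an initial segment of the positive integers. Also, whenever $\mathrm{snd}_{j+3}$ exists,
$$\mathrm{snd}_j\prec\mathrm{ack}_{j+2}\prec\mathrm{chk}_{j+3}\prec\mathrm{snd}_{j+3}.\tag{1}$$
Finally, each even step of $A$ has the mode of the step before it. So step $j$ of $X$ contains a receive iff $j>\delta_X$, where $\delta_A=2n$ and $\delta_B=0$.

**Lemma 3.3.** *For $j\ge1$, the event $\mathrm{rcv}^Y_{j+\delta_Y}$, if it exists, reads from $\mathrm{snd}^X_j$.*

*Proof.* In this proof, $\mathrm{ack}_j,\mathrm{rcv}_j,\mathrm{chk}_j$ denote the events of step $j+\delta_Y$ of $Y$, and $\mathrm{snd}_j$ denotes $\mathrm{snd}^X_j$. The event $\mathrm{rcv}_j$ reads from some $\mathrm{snd}_{f(j)}$ with $f(j)\equiv j\pmod2$. By (Coh), whenever the events exist,
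$$\mathrm{ack}_j<_{\mathsf{mo}}\mathrm{snd}_{f(j)}<_{\mathsf{mo}}\mathrm{ack}_{j+2}.$$
Hence $f(j+2)>f(j)$, and so $f(j)\ge j$.

If $f(j+1)\ge f(j)+3$, then (1) gives $\mathrm{snd}_{f(j)}\prec\mathrm{snd}_{f(j+1)}\prec\mathrm{chk}_{j+1}$. This contradicts (Coh), since $\mathrm{chk}_{j+1}$ reads from $\mathrm{ack}_j$. By parity, $f(j+1)\le f(j)+1$.

It remains to show that $f(1)=1$. For $X=A$, this holds because $A$ sends $\vdash$ only in step 1. The lemma for $X=A$ then shows that $B$ too sends $\vdash$ only in step 1, which settles $X=B$. ∎

*Proof of Lemma 3.1.* Let $c_i$ be the letter that $A$ sends in step $2i-1$. By Lemma 3.3, $B$ echoes it in step $2i-1$. Thread $A_1$ therefore receives $c_i$ in step $2(n+i)-1$, in which it sends $c_{n+i}$. So the transitions followed by $A_1$ form an accepting $n$-run. ∎

### 3.4 Completeness

**Lemma 3.4.** *If $M$ has an accepting $n$-run, then the program has a witness.*

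*Proof.* Let the run have $k$ transitions. Let $A$ execute $2(n+k)$ steps following the run, and let $B$ execute $2k$ steps. Define $\mathsf{rf}$ as in Lemmas 3.2 and 3.3. If we list the steps by index, with $A$ before $B$ at equal indices, all $\mathsf{po}$- and $\mathsf{rf}$-edges go forward. So $\mathsf{hb}$ is irreflexive.

Fix $X$. We define $\mathsf{mo}$ on $x^X_0$ and $x^X_1$ and verify (Coh) there. Give step $j$ of $X$ the *time* $j$, and step $j$ of $Y$ the time $j-\delta_Y$. The send of $X$ at time $j$ gets *position* $j$, and the acknowledgment of $Y$ at time $j$ gets position $j-1$. Positions on one location are distinct, and $\mathsf{mo}$ follows them.

The *level* of an event is the time of its step, reduced by 2 for acknowledgments. An edge between consecutive events of a thread raises the level by 0 or 2. An $\mathsf{rf}$-edge raises it by 3 inside a pair, by 0 from $X$ to $Y$, and by $2n$ from $Y$ to $X$. Thus *no $\mathsf{hb}$-path lowers the level or raises it by exactly 1*.

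The events on $x^X_i$ fall into groups, one for each integer $j\equiv i\pmod 2$:

| Event | Level | Position of its source |
|---|---|---|
| send of $X$ and receive of $Y$ at time $j$ | $j$ | $j$ |
| acknowledgment of $Y$ at time $j+2$ | $j$ | $j+1$ |
| check of $Y$ at time $j+1$ | $j+1$ | $j-1$ |

Let $a\prec b$ be two such events. Then $b$ is not in an earlier group than $a$. If it is in a later group, (Coh) holds by the table.

Within a group, there are two possible violations. In the first, $b$ is the check, so the level rises by exactly 1, which is impossible. In the second, $a$ is the acknowledgment and $b$ is the send or the receive. But then $b\prec a$, contradicting irreflexivity. ∎

Lemmas 3.1 and 3.4 prove the undecidability part of Theorem 1.

### 3.5 Other Topologies, Access Patterns and RMWs

**Delegation.** Let $u$ be a thread of an RMW-free program and $\Lambda$ a set of its labels. To *delegate* $\Lambda$, add a thread $u'$ and fresh locations $\mathit{req}$ and $\mathit{rep}$. In $u$, replace each operation $\lambda\in\Lambda$ by
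$$\mathsf w(\mathit{req},\langle\lambda,b\rangle)\ \ \mathsf r(\mathit{rep},b).$$
Thread $u'$ executes any number of rounds
$$\mathsf r(\mathit{req},\langle\lambda,b\rangle)\ \ \lambda\ \ \mathsf w(\mathit{rep},b),$$
choosing $\lambda\in\Lambda$ in each round and performing it as its own operation. In both threads, the bit $b$ alternates between uses, starting from 0.

**Lemma 3.5.** *Delegation does not change whether a witness exists.*

*Proof.* Take a witness of the new program. By (Coh) and the alternating bit, the $i$-th read of either fresh location reads from its $i$-th write or a later one. Consequently, the $i$-th read happens before every later write on the same location, by a path through the other fresh location. So it reads from the $i$-th write.

Thus requests correspond to rounds, and each delegated event lies in $\mathsf{hb}$ between its request and the read of its reply. Moving it back to $u$ and deleting the auxiliary events leaves $\mathsf{hb}$ unchanged on the remaining events. This gives a witness of the old program.

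The inverse operation turns an old witness into a new one. Here (Coh) holds on the fresh locations because their writes and reads alternate in $\mathsf{hb}$. ∎

**Longer cycles.** In the program of Section 3.2, each label matches labels of at most one thread, and never of its own thread. For an edge $\{u,v\}$, delegate the labels of $u$ that match labels of $v$. This subdivides the edge and preserves the property just stated. We therefore obtain undecidability on every cycle of length at least four. Leaving all other threads of $T$ idle proves the negative part of Theorem 2.

**Access patterns.** A pattern that is not narrow has distinct two-element subsets $\mathsf W'\subseteq\mathsf W$ and $\mathsf R'\subseteq\mathsf R$. Location $x^X_i$ has writers $\{X_i,Y_i\}$ and readers $\{Y_0,Y_1\}$, so it fits if $|\mathsf W'\cap\mathsf R'|=1$. If $\mathsf W'\cap\mathsf R'=\emptyset$, delegate the writes of each of the four threads. Each fresh location has one writer and a different reader, and so also fits. This proves the negative part of Theorem 3.

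**RMWs.** Running the no-skipping gadget of Abdulla et al. [1] in both directions gives the following.

**Proposition 3.6.** *With RMWs, state reachability is undecidable for two threads.*

*Proof.* Threads $A$ and $B$ treat letters as $A_1$ and $B_1$ did above. The $j$-th send of $X$ is $\mathrm{snd}_j=\mathsf w(x^X_j,c')$. The $j$-th receive of $Y$ is $u_j=\mathsf{rmw}(x^X_j,c,\#)$, where $\#$ is fresh. For $j>1$ it is followed by $\mathrm{chk}_j=\mathsf r(x^X_{j-1},\#)$.

In a witness, let $u_j$ read from $\mathrm{snd}_{f(j)}$. By atomicity, $u_j$ is its immediate $\mathsf{mo}$-successor, so $f(j+2)>f(j)$. Suppose that $f(j+1)\ge f(j)+3$. Then $\mathrm{snd}_{f(j)+2}$ is $\mathsf{mo}$-after $u_j$ and happens before $\mathrm{chk}_{j+1}$. This contradicts (Coh), since $\mathrm{chk}_{j+1}$ reads from one of $u_j,u_{j-2},\dots$. As in Section 3.3, we get $f(j)=j$ and an accepting run.

Conversely, given an accepting run, take $f(j)=j$ and put $\mathrm{snd}_j<_{\mathsf{mo}}u_j<_{\mathsf{mo}}\mathrm{snd}_{j+2}$. Atomicity holds, and $\mathsf{hb}$ is irreflexive as before. Within a thread, (Coh) is immediate. Across threads it follows from two facts: $\mathrm{snd}_i$ happens before $u_j$ or $\mathrm{chk}_j$ only if $i\le j$, and after one of them only if $i>j$. ∎

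## 4 Decidability

We now prove the positive parts of Theorems 1–3. All programs in this section are RMW-free. Section 4.1 defines summaries, and Section 4.2 shows that reachability is decidable when they are acyclic. Sections 4.3–4.5 apply this criterion.

### 4.1 Summaries

Fix a witness $G$, together with an accepting run of each thread's automaton on its events.

**Cuts.** A *cut* partitions the events into a *past* $P$, closed under $\mathsf{hb}$-predecessors, and a *future* $F$. A *pending read* is a read in $F$ whose source is in $P$. For a pending read $p$ and any location $x$, let
$$\mathrm{in}_x(p)=V_x(\mathrm{src}(p)).$$
This is the view of $x$ that $p$ imports from the past. We have $\mathrm{in}_x(p)\le V_x(p)$, with equality if $p$ reads $x$.

**Paths.** An *$x$-path* is a possibly empty path inside $F$ that uses $\mathsf{po}$-edges, $\mathsf{rf}$-edges, and reversed $\mathsf{rf}$-edges of location $x$. We write $e\leadsto_x f$ if there is an $x$-path from $e$ to $f$. The view $V_x$ does not decrease along $x$-paths.

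**Lemma 4.1.** *Let $r$ be a pending read on $x$, and let $e\leadsto_x r$.*

1. *If $e$ is a write on $x$, then $V_x(e)<V_x(r)$.*
2. *We have $e\preceq r$ or $V_x(e)<V_x(r)$. In particular, $r\not\prec e$.*

*Proof.* In (1), $V_x(e)\le V_x(r)$, and these numbers belong to a future write and a past write, so they differ. For (2), a path without reversed edges gives $e\preceq r$. Any other path visits a write on $x$, to which (1) applies. ∎

**Landmarks and colors.** A cut has the following named *landmarks*:

- for each thread $t$, the last past event $\ell_t$ of $t$;
- for distinct threads $t,u$, the first event $h_{t,u}$ of $t$ that happens after some future event of $u$.

If a landmark does not exist, we take all its views to be 0. The *$x$-thresholds* are the numbers $V_x(h)$ for landmarks $h$.

The *color* of a pending read $p$ consists of its label and, for each location $x$ and each landmark name $h$, the sign of $\mathrm{in}_x(p)-V_x(h)$. Colors range over a finite set that depends only on the program. Reads of one color belong to one thread. We write $p\le p'$ if $p$ and $p'$ have the same color and $p$ equals or precedes $p'$ in $\mathsf{po}$.

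**Edges.** Let $p\ne r$ be pending reads, where $r$ reads $x$. There is an *edge* $p\to r$ if
$$p\leadsto_x r\quad\text{and no $x$-threshold lies in the closed interval }[\mathrm{in}_x(p),\mathrm{in}_x(r)].$$
The edge is *strict* if $V_x(p)<V_x(r)$.

Intuitively, an $x$-path from $p$ to $r$ demands that $p$ import no write on $x$ newer than the source of $r$. If a threshold lies in the interval, the colors already express this demand, and no edge is needed.

The *summary* of the cut consists of the automaton states of all threads at the cut, and the pending reads with their colors, the order $\le$, the edges and the strict edges. It is *acyclic* if its edges form no directed cycle. A *homomorphism* between two summaries with the same automaton states is a map on pending reads that preserves colors, edges and strict edges. It need not be injective or preserve $\le$.

**Lemma 4.2.** *Every acyclic summary has the following properties.*

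- **(M)** *If $p'\le p\to r\le r'$, then $p'\to r'$, and this edge is strict if $p\to r$ is.*
- **(F)** *If a nonempty path of edges leads from $p$ to a read $r$ of the same color, then $p<r$.*

*Proof.* Let $x$ be the location of $r$. For (M), adding $\mathsf{po}$-edges gives $p'\leadsto_x r'$. Also $p'\ne r'$, since $p\neq r$ and $r\not\prec p$. The values of $\mathrm{in}_x$ at $p',p,r,r'$ all lie strictly on the same side of each $x$-threshold, so $p'\to r'$. Strictness is inherited because $V_x(p')\le V_x(p)$ and $V_x(r)\le V_x(r')$.

For (F), acyclicity gives $p\ne r$. Suppose that $r<p$. Since $r$ has an incoming edge, $\mathrm{in}_x(r)$ is not an $x$-threshold. Since the colors agree, there is none in $[\mathrm{in}_x(r),\mathrm{in}_x(p)]$. Hence $r\to p$, which closes a cycle. ∎

### 4.2 A Small Model Property

A homomorphism from the summary of a later cut to that of an earlier cut lets us delete everything between the two.

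**Lemma 4.3.** *Let $(P,F)$ and $(P',F')$ be cuts of $G$ with $P'\subsetneq P$. If there is a homomorphism $\varphi$ from the summary of $(P,F)$ to that of $(P',F')$, then the program has a witness with event set $P'\cup F$.*

*Proof.* Restrict $\mathsf{po}$ to $P'\cup F$, and keep the $\mathsf{rf}$-edges inside $P'$ and inside $F$. Let each pending read $p$ of $(P,F)$ read from $\mathrm{src}(\varphi(p))\in P'$. This write has the right location and value, since $\varphi$ preserves labels. Every thread's word is accepted, since the automaton states at the two cuts agree. No edge leads from $F$ to $P'$, so the new $\mathsf{hb}$ is irreflexive.

Fix a location $x$. We construct a modification order on $x$ that satisfies (Coh). Below, views and $\mathrm{in}_x$ are computed in $G$, and $x$-paths and pending reads refer to $(P,F)$. For a landmark $h$ of $(P,F)$, we write $h'$ for the landmark of $(P',F')$ with the same name.

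*Entries.* Information enters $F$ through two kinds of *entries*, each with an old and a new weight.

- Each pending read $p$ has an entry at $p$, with old weight $\mathrm{in}_x(p)$ and new weight $\mathrm{in}_x(\varphi(p))$.
- Each thread $t$ with events in $F$ has an entry at the first of them, with old weight $V_x(\ell_t)$ and new weight $V_x(\ell'_t)$.

*Claim.* Let $r$ be a pending read on $x$, and consider an entry at an event $e\leadsto_x r$. Its new weight is at most $\mathrm{in}_x(\varphi(r))$, and is strictly smaller if $V_x(e)<V_x(r)$.

To see this, note that the old weight $\alpha$ satisfies $\alpha\le V_x(e)\le V_x(r)=\mathrm{in}_x(r)$. Suppose first that some threshold $V_x(h)$ lies in $[\alpha,\mathrm{in}_x(r)]$. For the entry of a thread $t$ this always holds, and we take $h=\ell_t$. Since $\varphi$ preserves colors, the new weight and $\mathrm{in}_x(\varphi(r))$ compare with $V_x(h')$ exactly as $\alpha$ and $\mathrm{in}_x(r)$ compare with $V_x(h)$. Both assertions follow.

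Otherwise the entry is that of a pending read $e$. The case $e=r$ is trivial. If $e\ne r$, then $e\to r$, and hence $\varphi(e)\to\varphi(r)$. This gives
$$\mathrm{in}_x(\varphi(e))\le V_x(\varphi(e))\le V_x(\varphi(r))=\mathrm{in}_x(\varphi(r)),$$
where the second inequality is strict if the edge is. The claim is proved.

*The new order.* For $e\in F$, let $\mu(e)$ be the largest new weight of an entry at an event $f\leadsto_x e$. Put $\varepsilon=1/(|E|+1)$, and give each remaining write $w$ on $x$ the position
$$\mathrm{pos}(w)=\begin{cases}V_x(w)&\text{if }w\in P',\\ \mu(w)+\varepsilon V_x(w)&\text{if }w\in F.\end{cases}$$
Writes in $P'$ get distinct integers, and writes in $F$ get distinct nonzero fractional parts. We order the writes by position.

*Coherence.* For $e\in P'$, let $\nu(e)=V_x(e)$. For $e\in F$, let $\nu(e)$ be the maximum of $\mu(e)$ and the positions of all writes $w$ on $x$ with $w\leadsto_x e$.

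The function $\nu$ does not decrease along the new $\mathsf{po}$- and $\mathsf{rf}$-edges. This is clear inside $P'$ and inside $F$, and the entries account for the edges from $P'$ to $F$. So it suffices to show that, for each event $a$ on $x$, the value $\nu(a)$ is the position of the new source of $a$.

- If $a\in P'$, this holds because it holds in $G$.
- If $a\in F$ is a write, then $w\leadsto_x a$ implies $\mu(w)\le\mu(a)$ and $V_x(w)\le V_x(a)$. Hence $\nu(a)=\mathrm{pos}(a)$.
- If $a$ reads from $w\in F$, there are $x$-paths between them in both directions. Hence $\nu(a)=\nu(w)=\mathrm{pos}(w)$.
- If $a$ is pending, its own entry and the claim give $\mu(a)=\mathrm{in}_x(\varphi(a))$, the position of its new source. Let $w\leadsto_x a$ be a write on $x$. By Lemma 4.1, every $e\leadsto_x w$ has $V_x(e)<V_x(a)$. The claim gives $\mu(w)\le\mu(a)-1$, and so $\mathrm{pos}(w)<\mu(a)$. Hence $\nu(a)=\mu(a)$. ∎

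We next show that homomorphisms cannot be avoided forever. Call an *abstract summary* any finite structure of the same form as a summary, over the states and colors of the program, that satisfies (M) and (F). In particular, $\le$ orders each color class linearly.

Recall that a quasi-order is a *well-quasi-order* if every infinite sequence $a_0,a_1,\dots$ has indices $i<j$ with $a_i\le a_j$. Higman's lemma [9] states that the finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding, where each element must be mapped to one at least as large.

**Lemma 4.4.** *Every infinite sequence $\Sigma_0,\Sigma_1,\dots$ of abstract summaries has indices $i<j$ with a homomorphism from $\Sigma_i$ to $\Sigma_j$.*

*Proof.* Passing to a subsequence, we may assume that all summaries have the same automaton states and the same set of occurring colors.

The *trace* of a path lists, for each of its edges, the colors of the two ends and whether the edge is strict. Traces are words over a finite alphabet. By (F), each summary has finitely many paths. Apply Higman's lemma to words, and then to finite lists of words. This gives $i<j$ such that every trace of $\Sigma_i$ is a subsequence of a trace of $\Sigma_j$.

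A *copy* of a path $\pi$ of $\Sigma_i$ is a path of $\Sigma_j$ with the same sequence of colors, whose edges are strict wherever those of $\pi$ are. We show that every $\pi$ has a copy. This is clear if $\pi$ has no edges. Otherwise, some path of $\Sigma_j$ contains, in order, edges $a_1\to b_1,\dots,a_k\to b_k$ that spell the trace of $\pi$. The vertices $b_m$ and $a_{m+1}$ have the same color, so $b_m\le a_{m+1}$ by (F). By (M), $a_1\to b_1\to b_2\to\dots\to b_k$ is a copy.

Let $\mathrm{end}(\pi)$ be the $\le$-least vertex at which a copy of $\pi$ ends, and define
$$\varphi(p)=\max\{\mathrm{end}(\pi):\pi\text{ is a path of }\Sigma_i\text{ ending at }p\}.$$
This map preserves colors. Consider an edge $p\to r$. Choose a path $\pi$ that attains $\varphi(p)$, and extend it by this edge to $\pi'$. Take a copy of $\pi'$ that ends at $\mathrm{end}(\pi')$, and let $z$ be its penultimate vertex. Then
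$$\varphi(p)=\mathrm{end}(\pi)\le z\to\mathrm{end}(\pi')\le\varphi(r).$$
By (M), $\varphi(p)\to\varphi(r)$, and this edge is strict if $p\to r$ is. ∎

**Proposition 4.5.** *There is an algorithm that decides reachability for every RMW-free program whose witnesses have only acyclic summaries.*

*Proof.* Consider the finite sequences $\Sigma_0,\dots,\Sigma_m$ of abstract summaries, up to isomorphism, in which $\Sigma_i$ has at most $i$ vertices and no homomorphism leads from an earlier term to a later one. They form a computable, finitely branching tree. By Lemma 4.4 and König's lemma, the tree is finite. So we can compute the largest length $N$ of such a sequence.

Take a witness with the fewest events, and list its events in an order extending $\mathsf{hb}$. For $0\le i\le|E|$, let $\Sigma_i$ be the summary of the cut whose future consists of the last $i$ events. By Lemmas 4.2 and 4.3 and minimality, this sequence belongs to the tree. Hence $|E|<N$, and it suffices to examine all execution graphs with fewer than $N$ events. ∎

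### 4.3 Narrow Access Patterns

For a pending read $r$, let $\sigma(r)$ be the thread of its source. The following lemma underlies both of our acyclicity proofs. It removes the thread $\sigma(r)$ from all paths that constrain $r$.

**Lemma 4.6.** *Let $r$ be a pending read on $x$ with an incoming edge, and let $e\leadsto_x r$. Then no future event $f$ of $\sigma(r)$ satisfies $f\preceq e$. In particular, $e$ is not in thread $\sigma(r)$.*

*Proof.* Let $s=\sigma(r)$. Since $\mathrm{src}(r)\preceq\ell_s$, we have $V_x(r)\le V_x(\ell_s)$. The inequality is strict, because $r$ has an incoming edge and so $V_x(r)$ is not a threshold. An event $f$ as in the statement would give $V_x(\ell_s)\le V_x(e)\le V_x(r)$. ∎

*Proof of Theorem 3, decidability.* We show that every edge $p\to r$ satisfies $p\prec r$. All summaries are then acyclic, and Proposition 4.5 applies.

Let $r$ read $x$, and take an $x$-path from $p$ to $r$. If it has no reversed edge, we are done. Otherwise, let its first reversed edge lead from a read $f$ to a write $w$. Then $p\preceq f$.

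By Lemma 4.6, none of $f,w,r$ is in thread $\sigma(r)$. In particular $x$ has two writers. So $x$ has only one reader or is accessed by only two threads, and in both cases $f$ and $r$ are in the same thread. Since $r\not\prec f$ by Lemma 4.1, we get $p\preceq f\preceq r$. ∎

### 4.4 Three Threads

With three threads, edges of a summary need not follow $\mathsf{hb}$. We show that they still form no cycle. We do so in a slightly more general setting, which we need for Theorem 2.

**Localized programs.** Let $T$ be a connected graph without cycles of length at least four. Its *blocks*, the maximal connected subgraphs without a cut vertex, have at most three vertices. A program with topology $T$ is *localized* if each location can be assigned to a block that contains all threads accessing it. Every program with at most three threads is localized, with $T$ a complete graph.

**Lemma 4.7.** *All summaries of a localized program are acyclic.*

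*Proof.* We first show that the two ends of an edge $p\to r$ read locations assigned to the same block. Suppose instead that the location of $p$ is assigned to $\gamma$, and the location $x$ of $r$ to $\beta\ne\gamma$. Some thread $t$ lies on every walk of $T$ between a vertex of $\gamma$ and a vertex of $\beta$.

An $x$-path from $p$ to $r$ therefore contains a future event of $t$, so $V_x(\ell_t)\le\mathrm{in}_x(r)$. Likewise, every $\mathsf{hb}$-path from a write on $x$ to $\mathrm{src}(p)$ contains a past event of $t$, so $\mathrm{in}_x(p)\le V_x(\ell_t)$. This threshold contradicts the definition of an edge.

Now suppose that the summary has a cycle. Its reads and their sources all belong to threads of one block $\beta$. For a future event $e$ of a thread in $\beta$, let $K(e)$ be the set of threads in $\beta$ that have a future event $f\preceq e$. Call $e$ *isolated* if $|K(e)|=1$, and *informed* otherwise. In each thread, the isolated events precede the informed ones, and the first informed event is a landmark. Finally, let $\kappa_s(e)$ be the number of events $f\preceq e$ of thread $s$, past or future.

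Each edge $p\to r$ of the cycle, with $r$ reading $x$, has three properties.

**(a)** *If $p$ is informed, then $\sigma(p)=\sigma(r)$.* Both reads have incoming edges, so by Lemma 4.6 both threads lie in $\beta\setminus K(p)$. This set has at most one element.

**(b)** *If $p$ is isolated, then no $x$-path from $p$ to $r$ contains an informed event of $p$'s thread.* Otherwise the first informed event $h$ of that thread would satisfy $\mathrm{in}_x(p)\le V_x(h)\le\mathrm{in}_x(r)$.

**(c)** *For $s=\sigma(r)$, we have $\kappa_s(p)\le\kappa_s(r)$, with equality only if $p\prec r$.* The inequality is clear if $p\prec r$. Otherwise $V_x(p)<V_x(r)$ by Lemma 4.1. Then $\mathrm{src}(r)$ happens before $r$ but not before $p$, so $\kappa_s(p)<\kappa_s(r)$.

If all reads on the cycle are informed, then by (a) their sources are in one thread $s$. By (c), $\kappa_s$ is constant on the cycle and every edge follows $\mathsf{hb}$, which is impossible.

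So the cycle contains isolated reads. Cut it at these reads into segments
$$p_0\to p_1\to\dots\to p_k\qquad(k\ge1),$$
whose ends are isolated and whose inner reads are informed. By (a), the sources of $p_1,\dots,p_k$ are in one thread $s$. We show that $p_0\prec p_k$ for every segment, which again gives an $\mathsf{hb}$-cycle.

*Case 1: $p_0$ and $p_k$ are in the same thread.* If $p_0$ precedes $p_k$ in $\mathsf{po}$, we are done. Otherwise $\kappa_s(p_k)\le\kappa_s(p_0)$, and by (c) all edges of the segment follow $\mathsf{hb}$.

*Case 2: $p_0$ is in thread $t$ and $p_k$ is in thread $u\ne t$.* We show that this case cannot occur. By Lemma 4.6, the paths underlying the edges of the segment avoid $s$. In particular $\beta=\{s,t,u\}$.

If $k>1$, then $p_1$ is informed. By (b) it is not in $t$, so it is in $u$, and it follows the isolated read $p_k$ in $\mathsf{po}$. Thus $\kappa_s(p_k)\le\kappa_s(p_1)$. By (c) we get $p_1\prec p_k$, a contradiction.

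If $k=1$, take an $x$-path from $p_0$ to $p_1$, where $p_1$ reads $x$. Its threads trace a walk of $T$ from $t$ to $u$ that avoids $s$. A simple path between two vertices of a block stays in the block, so this walk uses the edge $\{t,u\}$. The $x$-path therefore contains a read $f$ in one of $t,u$ whose source is a future write of the other. This read is informed, so by (b) it is in $u$. Then $p_1\prec f\leadsto_x p_1$, contradicting Lemma 4.1. ∎

Lemma 4.7 and Proposition 4.5 complete the proof of Theorem 1.

### 4.5 Topologies without Long Cycles

In Theorem 2, a location may be accessed from many blocks, and they must all agree on its modification order. We remove this dependence by splitting locations at cut vertices.

**Lemma 4.8.** *Consider a program with topology $T$ and a location $x$. Let $L$ and $R$ be sets that cover the threads, with $L\cap R=\{t\}$ and no edge between $L\setminus\{t\}$ and $R\setminus\{t\}$. One can construct a program with topology $T$ that has a witness iff the given one does, and in which $x$ is replaced by two locations $x_L,x_R$. For $S\in\{L,R\}$, the location $x_S$ is accessed only by $t$ and by the threads of $S$ that accessed $x$. Every other location is accessed only by threads that accessed it before.*

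*Proof.* We may assume that each value names the thread that writes it. A read then branches over the threads with a matching label, and the topology is unchanged.

*Construction.* Threads of $S\setminus\{t\}$ use $x_S$ in place of $x$. Thread $t$ nondeterministically divides its run into nonempty *epochs* of three kinds. Let $\#$ be a fresh value of $t$.

- An *own epoch* begins with a write $\mathsf w(x,v)$, which becomes the two opening writes $\mathsf w(x_L,v)\,\mathsf w(x_R,v)$. Its other accesses to $x$ must be reads of $v$, and are made on $x_L$. It is closed by the added reads $\mathsf r(x_L,v)\,\mathsf r(x_R,v)$.
- An *$L$-epoch* is opened by the added writes $\mathsf w(x_L,\#)\,\mathsf w(x_R,\#)$. Its accesses to $x$ must be reads of values of threads in $L\setminus\{t\}$, and are made on $x_L$. It is closed by the added read $\mathsf r(x_R,\#)$.
- An *$R$-epoch* is symmetric.

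In a consistent graph, a read by $t$ of one of its own values on $x_S$ reads from the opening write of the current epoch. Nobody else reads $\#$. So adding or removing the extra events, and splitting or merging the writes of $t$, preserves the irreflexivity of $\mathsf{hb}$ and does not change $\mathsf{hb}$ between events on other locations. It remains to treat (Coh) on $x$, $x_L$ and $x_R$.

*From the old program to the new.* Take a witness, and divide the events of $t$ into maximal intervals on which $V_x$ is constant. Let $v_i$ be its value on the $i$-th interval. Make the interval an own epoch if write number $v_i$ belongs to $t$, an $R$-epoch if it belongs to $R\setminus\{t\}$, and an $L$-epoch otherwise, including when $v_i=0$. Every access to $x$ in the interval has that write as its source, so this is a legal division.

Build the new graph, and extend the function $V_x$ by giving every event of epoch $i$ the value $v_i$. It still does not decrease along $\mathsf{hb}$. Original writes keep their numbers as positions. A write of $\#$ on $x_S$ that opens epoch $i$ gets position $v_i-\frac12$ if this is an $S$-epoch, and position $v_i$ otherwise. In the latter case no original write on $x_S$ has number $v_i$. So positions on each location are distinct, and we let $\mathsf{mo}$ follow them.

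The source of each access $a$ has position $V_x(a)$, except for the writes at half-integer positions, where it is $V_x(a)-\frac12$. So $a\prec b$ can violate (Coh) only if $b$ is such a write, opening some epoch $i$. But then $a$ equals or happens before the last event of epoch $i-1$. Hence $V_x(a)\le v_i-1$, and there is no violation.

*From the new program to the old.* Take a witness $H$ with $m$ epochs. Obtain $G$ by deleting the writes of $\#$ and the closing reads, merging the two opening writes of each own epoch, and renaming $x_L$ and $x_R$ to $x$.

In $H$, let $d^S_i$ be the number of the write that opens epoch $i$ on $x_S$. Let $c^S_i$ be the view of $x_S$ at the last event of that epoch. Put $c^S_0=0$ and $d^S_{m+1}=\infty$. Then $d^S_i\le c^S_i<d^S_{i+1}$, and the closing reads ensure that
$$c^S_i=d^S_i\quad\text{unless epoch $i$ is an $S$-epoch.}\tag{2}$$
Give a write on $x_S$ *rank* $2i$ if its number is in $[d^S_i,c^S_i]$, and rank $2i+1$ if its number is in $(c^S_i,d^S_{i+1})$. Two merged writes have the same rank. Order the writes of $G$ on $x$ by rank. Within a rank, put the writes from $x_L$ before those from $x_R$, each in their order in $H$. On each side, this order agrees with that of $H$.

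Let $a\prec b$ be accesses to $x$ in $G$, and take an $\mathsf{hb}$-path between them. If it contains no event of $t$, then it stays on one side, and (Coh) is inherited from $H$. Otherwise let $e$ be its last event in $t$, and let $e$ belong to epoch $i$. We claim that
$$\mathrm{rank}(\mathrm{src}(a))\le2i\le\mathrm{rank}(\mathrm{src}(b)).$$

For the first inequality, either $a$ is a merged write of an epoch up to $i$, or $a$ happens before the end of epoch $i$ in $H$.

The second inequality is clear if $b=e$ is a merged write. Otherwise $b$ accesses some $x_S$ in $H$, and it suffices that the write opening epoch $i$ on $x_S$ happens before $b$. If $e$ is not a merged write, both opening writes precede $e$. If it is, the path leaves $e$ by an $\mathsf{rf}$-edge and never returns to $t$, so this edge starts at the opening write on $x_S$.

If the two ranks differ, (Coh) holds. Suppose both equal $2i$. If epoch $i$ is an own epoch, then by (2) the two sources coincide. If it is an $S$-epoch, then by (2) both sources are writes of $S\setminus\{t\}$. So $a$ and $b$ both access $x_S$ in $H$, and (Coh) is inherited from $H$. ∎

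*Proof of Theorem 2, decidability.* Add bridges to the communication graph to obtain a connected graph $T$. This creates no cycle. Give each location a *scope*, which is a connected union of blocks containing all threads that access the location. Initially every scope is $T$.

Suppose the scope of $x$ contains more than one block. Choose a thread $t$ shared by two of them, and split $T$ at $t$ into sets $L$ and $R$ that separate these two blocks. Apply Lemma 4.8, and give $x_L$ and $x_R$ the parts of the scope in $L$ and $R$. Both new scopes have fewer blocks, so this process ends with a localized program. Lemma 4.7 and Proposition 4.5 decide its reachability problem. ∎

## 5 Related Work

The closest work is that of Conrado and Pavlogiannis [4]. The no-skipping mechanism of Section 3 is theirs; our part is to close it into a loop on four threads. They also prove decidability under bounded context switches by deleting segments of a witness. Their summaries come from a finite set and describe one run of one thread. Ours are unbounded, describe all threads together, and allow any number of context switches.

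Well-quasi-orders have been used for weak memory since the decidability proof for TSO [2]. The idea of describing a configuration by its future reads is due to Lahav and Boker [11]. They prove decidability for Strong and Weak Release/Acquire, and hence for Release/Acquire programs without write/write races. This covers the case of Theorem 3 in which all locations have a single writer. The single-reader case is close to the decidability of Localized Release/Acquire, due to Singh and Lahav [12].

Executions of bounded treewidth admit decidable reachability, but two threads already generate unbounded treewidth [5]. Under the Relaxed model, reachability is undecidable with two threads and two locations [6]. The number of writers per location has been studied as a parameter for testing the consistency of a single execution [8]. For message passing, Chambart and Schnoebelen [3] classify the decidable topologies of systems that mix perfect and lossy channels.

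Lemma 4.4 combines Higman's lemma with the construction of extremal solutions that is familiar from constraints on ordered domains [10]. The last step of Proposition 4.5 is the standard argument for controlled bad sequences; see [7].

## 6 Conclusion

RMW-free reachability under Release/Acquire becomes undecidable at exactly four threads. On undirected topologies, the obstruction is a cycle of length at least four. Among access patterns, it is a location with two writers and two readers that involve at least three threads. All three decidability results follow from one criterion, the acyclicity of summaries.

Our proof gives a computable bound on the size of a smallest witness, but does not determine the complexity of the decidable cases. We leave this open, together with the classification of directed topologies.
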